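# The Topology of Losses: How Far Class Weights Can Shift the Maximum Bayes Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when weighting the classes of a proper loss can place the maximum of its Bayes risk at a prescribed prior of full support. Equivalently, we ask when Lozanovskii's factorisation theorem for norms holds for a loss and its inverse. For bounded losses on $n$ classes we give a criterion in terms of the simplicial complex $Z$ of sets of classes on which some loss vector vanishes. If $Z$ or its Alexander dual is not contractible, every such prior can be reached. For $n\ge7$ this criterion is best possible: if both are contractible, any given prior is missed by some finite loss matrix with complex $Z$. Consequently no algorithm can decide which complexes guarantee success. For bounded, fair, strictly proper losses the maximum can always be shifted, and almost every prior is reached in at least $n-1$ ways. When $n\ge3$ the weights for such a loss cannot depend continuously on the prior.

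**Keywords:** proper losses, class weights, inverse losses, concave polars, Lozanovskii factorisation, Morse theory, h-cobordism, undecidability.

## 1. Introduction

A proper loss has a hardest prior, at which its Bayes risk is largest. Prescribing that prior is a natural way to give the loss a chosen asymmetry. Williamson (2014, Appendix C) asked how to do this by transforming the superprediction set. A translation works, but it spoils *fairness*, the requirement that a certain and correct prediction cost nothing. For fair losses he judged the task too ambitious, noting that a theorem of Meyer and Kay (1973) excludes any fixed non-affine map.

That leaves the affine maps. The invertible ones that preserve fairness weight and relabel the classes, and this paper determines how far weighting can go. For a finite loss matrix the question is elementary. Can the columns of a non-negative matrix be rescaled so that a given completely mixed strategy is optimal for the maximising column player? The answer depends on the topology of the pattern of zeros; see Figure 1.

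> Let $Z$ be the zero complex of a bounded loss on $n$ classes and $Z^*$ its Alexander dual. Priors have full support.
>
> - If $Z$ or $Z^*$ is not contractible, every prior is reached (Theorem 6).
> - Almost every prior is reached by at least $\beta(Z)$ weightings, where $\beta$ is the total reduced Betti number. Top-$k$ losses attain this bound (Theorem 6, Appendix A).
> - If $n\ge7$ and both complexes are contractible, each prior is missed by some integer loss matrix with zero complex $Z$ (Theorem 10).
> - It is undecidable whether a complex guarantees success, and no computable function of $n$ bounds the size of the smallest counterexample (Corollary 11).

*Figure 1: The main results.*

The question also tests the analogy between losses and norms developed by Williamson (2014) and Williamson and Cranko (2023). For a lattice norm, every probability vector is the coordinatewise product of a point of the unit ball and a point of its polar (Lozanovskii, 1969; see also Csiszár et al., 1990). Shifting the maximum is the same factorisation problem for a superprediction set and its concave polar. For norms one solves it by maximising a Cobb–Douglas function. For losses the solutions can be saddle points, and there may be none.

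The closest earlier result we know is in fair division. Bogomolnaia et al. (2017) show that competitive allocations of bads are the critical points of the product of disutilities on the efficient frontier, that they exist, and that there can be many. When only bads are divided, any one agent can take them all, so $Z$ is the boundary of the simplex. The effect of class weights on predicted probabilities is studied by Elkan (2001) and Caplin et al. (2022).

We borrow several ideas. Varchenko (1995) and Huh (2013) count critical points of products of powers topologically, in a complex algebraic setting. Eliashberg and Gromov (1998) use Morse theory for functions that are fibrations at infinity. Chen et al. (2019) derive an undecidability result for neural codes from that of contractibility. Our main new ingredient is Proposition 8, which shows that convexity of the superprediction set adds no obstruction to the topological one.

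Notation and cited results are collected in §2. In §3 we relate weights to inverse losses. Existence and multiplicity are proved in §4, and the converse and undecidability in §5. Appendices A and B give examples, and Appendix C contains the longer proofs.

## 2. Preliminaries

Let $n\ge2$, let $\Delta$ be the probability simplex in $\mathbb R^n$, and let $\Delta^\circ$ be its relative interior. A *prior* always means a point of $\Delta^\circ$. The operations $x\odot y$ (product), $x/y$, $e^u$ and $\log x$ act coordinatewise, and $x(I):=\sum_{i\in I}x_i$. A function on $\mathbb R^n$ that is invariant under adding multiples of $\mathbf 1$ is regarded as a function on $V:=\mathbb R^n/\mathbb R\mathbf 1\cong\mathbf 1^\perp$.

We identify a proper loss with its *superprediction set*: a non-empty closed convex $S\subset\mathbb R^n_+$ with $S+\mathbb R^n_+=S$ and $0\notin S$. Its *Bayes risk* and *concave polar* are
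$$\underline L_S(q):=\inf_{x\in S}\langle q,x\rangle,\qquad S^\diamond:=\{q\in\mathbb R^n_+:\underline L_S(q)\ge1\}.$$
The loss $\ell_S(q)$ is the set of minimisers, which is the superdifferential of $\underline L_S$ at $q$. The *inverse loss* is $\ell_{S^\diamond}$.

The loss is *fair* if $\underline L_S(e_i)=0$ for all $i$. It is *strictly proper* if no point of $S$ is a minimiser for two distinct points of $\Delta$. It is *bounded* if $S=C+\mathbb R^n_+$ with $C$ compact and convex. A *loss matrix* is a non-negative matrix with $n$ columns and no zero row. It defines a bounded loss, with $C$ the convex hull of the rows.

A *complex* is a family $Z$ of subsets of $[n]$, closed under taking subsets, with $\emptyset\in Z$ and $[n]\notin Z$. Topological terms refer to its geometric realisation. Its *Alexander dual* is the complex
$$Z^*:=\{J:[n]\setminus J\notin Z\},$$
and $Z^{**}=Z$. Over any fixed field, put $\beta(Z):=\sum_{k\ge-1}\dim\tilde H_k(Z)$. The complex $\{\emptyset\}$ is not contractible and has $\beta=1$.

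The *zero complex* of a bounded loss is
$$Z(S):=\{J\subset[n]:\text{some }x\in S\text{ vanishes on }J\}.$$
The loss is fair exactly when $Z(S)$ contains every singleton.

Besides the nerve theorem and Alexander duality (Björner, 1995), we use the following results.

**Morse inequalities** (Palais, 1963). Let $\Phi\colon V\to\mathbb R$ be smooth with non-degenerate critical points, and let $\|\nabla\Phi\|$ be bounded away from zero outside a compact set. For large $R$, the number of critical points is at least $\sum_k\dim H_k(V,\{\Phi\le-R\})$.

**Relative h-cobordism theorem** (Smale, 1962, §3). Let $W_0$ be a compact smooth cobordism of dimension at least 6 between simply connected manifolds with boundary $N$ and $N'$. Suppose a product structure is given near its side, and both inclusions $N,N'\subset W_0$ are homotopy equivalences. Then the product structure extends to a diffeomorphism $N\times[0,1]\to W_0$.

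**O-minimality** (Wilkie, 1996). A subset of $\mathbb R$ definable in the real field with exponentiation is a finite union of points and intervals.

**Novikov's theorem** (see Volodin et al., 1974; Tancer, 2016, Appendix). No algorithm decides whether a finite simplicial complex is contractible.

## 3. Class Weights and Inverse Losses

A *weighting* is a vector $c\in(0,\infty)^n$, considered up to scale. The set $c\odot S$ has Bayes risk $\underline L_S(c\odot p)$ and proper loss $c\odot\ell_S(c\odot p)$. Weighting preserves fairness, boundedness and strict properness.

**Proposition 1** *An invertible affine map that takes a fair superprediction set to another is a positive diagonal map composed with a permutation of coordinates.*

**Proof** The linear part preserves the recession cone $\mathbb R^n_+$, so it permutes and rescales the axes. Every coordinate has infimum zero on both sets, so there is no translation. ■

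We say that $c$ *reaches* the prior $a$ if $a$ maximises $\underline L_{c\odot S}$ over $\Delta$. The loss reaches $a$ if some weighting does, and *misses* $a$ otherwise. Call $x\in S$ a *balancing point* for $a$ if $x>0$ and
$$\langle a/x,y\rangle\ge1\quad\text{for all }y\in S.\tag{1}$$

**Proposition 2** *The formulae $c=1/x$ and $q=a/x$ give bijections between the weightings that reach $a$, the balancing points for $a$, and the factorisations $a=q\odot x$ with $q\in S^\diamond$ and $x\in S$. In each such factorisation, $x\in\ell_S(q)$ and $q\in\ell_{S^\diamond}(x)$.*

**Proof** The interior point $a$ maximises $\underline L_{c\odot S}$ if and only if the superdifferential $c\odot\ell_S(c\odot a)$ contains some $\lambda\mathbf 1$. Necessarily $\lambda=\underline L_S(c\odot a)>0$. The condition says that $x=\lambda/c$ minimises $\langle a/x,\cdot\rangle$ over $S$, which is (1). In turn, (1) says that $a/x\in S^\diamond$. The last assertion follows from $\langle q,x\rangle=1$. ■

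**Lemma 3** *Let $S$ be a bounded loss, let $a^k\to a\in\Delta^\circ$, and let $x^k$ be a balancing point for $a^k$. Then the sequence $\log x^k$ is bounded.*

**Proof** Each $x^k$ minimises a positive linear form over $S$, so it lies in $C$. Let $x$ be a limit point and $B$ its set of zero coordinates. Passing to the limit in $\langle a^k/x^k,x\rangle\ge1$ gives $1-a(B)\ge1$. Hence $B=\emptyset$. ■

## 4. Shifting the Maximum

On a logarithmic scale, the zero complex determines the Bayes risk of a bounded loss up to a bounded error. The relevant function is
$$m_Z(u):=\min_{J\in Z}\max_{i\notin J}u_i=\max_{I\notin Z}\min_{i\in I}u_i.\tag{2}$$
The two expressions agree because each is at most $t$ exactly when $\{i:u_i>t\}\in Z$. In particular, $m_{Z^*}(u)=-m_Z(-u)$.

Fix a prior $a$. We say that $\Phi\colon V\to\mathbb R$ has *type $Z$* if

- it is differentiable with locally Lipschitz gradient;
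- $\|\nabla\Phi\|$ is bounded away from zero outside a compact set;
- $\Phi(u)-m_Z(u)+\langle a,u\rangle$ is bounded.

The next two statements are proved in Appendix C.

**Lemma 4** *If $\Phi$ has type $Z$, then for all large $R$ the sets $\{\Phi\le-R\}$ and $\{\Phi\ge R\}$ are homotopy equivalent to $Z$ and $Z^*$ respectively. Each is the product of its boundary level set with a half-line.*

**Proposition 5** *Let $S$ be a bounded loss. There is a function $F^\sharp\colon\mathbb R^n\to\mathbb R$ with $F^\sharp(y+t\mathbf 1)=F^\sharp(y)+t$, whose gradient is Lipschitz and takes values in $\Delta$, such that for every prior $a$:*

1. *$\Phi_a:=F^\sharp-\langle a,\cdot\rangle$ has type $Z(S)$;*
2. *$c\mapsto\log(c\odot a)-a/2$ is a bijection from the weightings that reach $a$ to the critical points of $\Phi_a$ in $V$.*

*If $S$ is strictly proper, then $\nabla F^\sharp$ takes values in $\Delta^\circ$.*

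**Theorem 6** *Let $S$ be a bounded loss with zero complex $Z$.*

1. *If $Z$ or $Z^*$ is not contractible, then $S$ reaches every prior. Equivalently, $\Delta^\circ\subset S^\diamond\odot S$.*
2. *For almost every prior, the number of weightings that reach it is finite and at least $\beta(Z)$.*

**Proof** Suppose $S$ misses $a$. Then $\|\nabla\Phi_a\|$ is bounded away from zero on all of $V$. The flow of $\nabla\Phi_a/\|\nabla\Phi_a\|^2$ is therefore complete, and identifies $V$ with the product of a level set and $\mathbb R$. Every sublevel and superlevel set is thus contractible. By Lemma 4, so are $Z$ and $Z^*$. This proves part 1.

The Lipschitz map $\nabla F^\sharp\colon V\to\Delta$ acts between spaces of equal dimension. By Rademacher's theorem and the area formula, for almost every $a$ it has an invertible derivative at every preimage of $a$. For such $a$ the critical points of $\Phi_a$ are isolated and form a compact set, so there are finitely many.

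We now smooth $\Phi_a$. Place a critical point at the origin, and let $Q$ be the second-order Taylor polynomial there. Then $\Phi_a-Q=o(\|y\|^2)$ and $\nabla(\Phi_a-Q)=o(\|y\|)$. Let $\chi$ be smooth, equal to 0 for $\|y\|\le1/2$ and to 1 for $\|y\|\ge1$. For small $r$, replacing $\Phi_a$ by $Q+\chi(y/r)(\Phi_a-Q)$ creates no critical points.

Do this at every critical point and then convolve with a sufficiently narrow even mollifier. Near each critical point the convolution only adds a constant. Elsewhere it makes a uniformly small change to a gradient that is bounded away from zero. The result is a Morse function of type $Z$ with the same critical points. Since $V$ is contractible, Lemma 4 and the Morse inequalities give at least $\beta(Z)$ of them. ■

This settles the original problem for bounded strictly proper losses.

**Corollary 7** *A bounded, fair, strictly proper loss reaches every prior, and reaches almost every prior by at least $n-1$ weightings. If $n\ge3$, there is no continuous map $a\mapsto c(a)$ on $\Delta^\circ$ such that $c(a)$ always reaches $a$.*

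**Proof** A point of $S$ vanishing on $\{i,j\}$ would be a minimiser for both $e_i$ and $e_j$. So $Z$ consists of $n$ isolated points, $\beta(Z)=n-1$, and Theorem 6 applies.

A continuous choice of weights would give a continuous right inverse $s$ of $g:=\nabla F^\sharp\colon V\to\Delta^\circ$. The image of $s$ is open by invariance of domain. It is also closed, being $\{y:s(g(y))=y\}$. Hence $s$ is onto and $g$ is injective, which contradicts $n-1\ge2$. ■

## 5. Losses that Miss a Prior

Fairness and boundedness alone do not suffice. The matrix with rows $(0,0,1)$ and $(1,0,0)$ is fair, but the weighted Bayes risk $\min(c_1p_1,c_3p_3)$ is maximised only where $p_2=0$. Its zero complex is a path. We now construct a counterexample for every complex not covered by Theorem 6, provided $n\ge7$.

Fix a complex $Z$ and a prior $a$. On the open orthant define
$$\gamma_0(x):=\Big(\sum_{I\notin Z}\frac1{x(I)}\Big)^{-1}.$$
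This is a harmonic sum of positive linear forms, so it is concave and 1-homogeneous. Put
$$G_0(v):=\log\gamma_0(e^v),\qquad\Phi_0(v):=G_0(v)-\langle a,v\rangle.$$
With $x=e^v$, the gradient $w:=\nabla G_0(v)$ lies in $\Delta$ and satisfies
$$w_i=\gamma_0(x)\sum_{I\notin Z,\ I\ni i}\frac{x_i}{x(I)^2}\le\min\Big\{\frac{x_i}{\gamma_0(x)},\ \frac{2^n\gamma_0(x)}{x_i}\Big\}.\tag{3}$$
Hence $(\min_iw_i)^2\le2^n\min_ix_i/\max_ix_i$, which tends to zero as $v\to\infty$ in $V$. So $\nabla\Phi_0=w-a$ is bounded away from zero outside a compact set. Also $G_0-m_{Z^*}$ is bounded. Thus $\Phi_0$ has type $Z^*$.

The critical points of *every* compactly supported modification of $\Phi_0$ can be realised by a loss. No concavity or monotonicity is required of the modification.

**Proposition 8** *Let $\Psi\colon V\to\mathbb R$ be smooth and equal to $\Phi_0$ outside a compact set. There is a bounded loss with zero complex $Z$ whose balancing points for $a$ are in bijection with the critical points of $\Psi$.*

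The construction uses the Cobb–Douglas gauge $\prod_ix_i^{a_i}$, for which every boundary point is balancing. A small perturbation of that gauge can have any prescribed critical points on a compact set and remain concave. We join it to $\gamma_0$ by a direct sum of the kind studied by Williamson (2014, §6), and then truncate. The details, and the proof of the next proposition, are in Appendix C.

**Proposition 9** *If $n\ge7$ and both $Z$ and $Z^*$ are contractible, some smooth $\Psi\colon V\to\mathbb R$ without critical points equals $\Phi_0$ outside a compact set.*

**Theorem 10** *Let $n\ge7$, let $Z$ be a complex, and let $a$ be any prior. The following are equivalent.*

1. *At least one of $Z$ and $Z^*$ is not contractible.*
2. *Every bounded loss with zero complex $Z$ reaches every prior.*
3. *Every integer loss matrix with zero complex $Z$ reaches $a$.*

**Proof** Theorem 6 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose 1 fails. Propositions 8 and 9 give a bounded loss $S=C+\mathbb R^n_+$ with zero complex $Z$ that misses $a$. It remains to replace $S$ by a matrix.

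Obtain a finite set $A_k\subset S$ by rounding the coordinates of all points of $C$ up to multiples of $1/k$. Rounding preserves zeros, so $S_k:=\operatorname{co}A_k+\mathbb R^n_+$ has zero complex $Z$.

Suppose each $S_k$ has a balancing point $x^k$ for $a$. These points lie in $\operatorname{co}A_k$, so a subsequence converges to some $x\in S$. Let $B$ be the set of zero coordinates of $x$. If $y\in C$ vanishes on $B$, apply (1) for $S_k$ to the rounding of $y$ and pass to the limit:
$$\sum_{i\notin B}a_iy_i/x_i\ge1.$$
The same then holds for every $y\in S$ vanishing on $B$. Taking $y=x$ shows that $B=\emptyset$. So $x$ is a balancing point of $S$, a contradiction. Hence some $S_k$ misses $a$, and so does the integer matrix with rows $kA_k$. ■

When $a$ is uniform, relabelling the classes does not help. By Proposition 1, a fair counterexample then defeats every invertible affine map that preserves fairness.

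Call $Z$ *forcing* if it satisfies condition 2.

**Corollary 11** *Consider complexes on $n\ge7$ classes that contain every singleton. No algorithm decides which of them are forcing. Moreover, there is no computable $f$ such that every non-forcing one is the zero complex of a loss matrix with at most $f(n)$ rows that misses the uniform prior.*

**Proof** Given a finite simplicial complex of dimension $k\ge1$, subdivide it until it has $n\ge k+6$ vertices, and call the result $Z$. No set of $n-3$ vertices is a face of $Z$. So $Z^*$ contains the full 2-skeleton of the simplex and is simply connected.

If $Z$ is contractible, then $Z^*$ is acyclic by Alexander duality, and hence contractible. By Theorem 10, $Z$ is therefore forcing exactly when the given complex is not contractible. Novikov's theorem gives the first claim.

The existence of a matrix with at most $f(n)$ rows, zero complex $Z$ and no balancing point for the uniform prior is a first-order sentence over the real field. Such sentences are decidable (Tarski, 1951), so a computable $f$ would contradict the first claim. ■

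Neither condition in Theorem 10 can be dropped, and homology cannot replace them. Let $Y$ be a sufficiently subdivided acyclic complex that is not simply connected, such as the Poincaré homology sphere with an open simplex removed. The argument above shows that $Y^*$ is contractible. Both $Y$ and $Y^*$ have $\beta=0$, yet both are forcing.

## 6. Conclusions

Class weights can move the maximum Bayes risk of any bounded, fair, strictly proper loss to any prior. For general bounded losses on at least seven classes, Theorem 10 gives the exact guarantee available from the zero complex, and Corollary 11 shows that it admits no algorithmic test.

The results also mark a limit of the analogy with norms. A factorisation that always exists for lattice norms is governed, for losses, by the homotopy types of two complexes. We have not proved the converse for $n\le6$, where the h-cobordism theorem is unavailable in the form we need. Nor do we have a criterion for unbounded losses.

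## Appendix A. Top-$k$ Losses

Let $1\le k<n$. An action names $k$ classes and costs 1 if the true class is not among them. The case $k=1$ is 0-1 loss. The zero complex consists of the sets of size at most $k$, so $\beta(Z)=\binom{n-1}k$. We show that every prior with $a_1>1/2$ is reached by exactly this many weightings. Thus the bound in Theorem 6 is attained on an open set of priors.

A balancing point has the form $x=\mathbf 1-\mu$ with $\mu\in[0,1)^n$ and $\sum_i\mu_i=k$. Let $B$ be the support of $\mu$ and $\kappa:=\max_ia_i/x_i$. Since no $\mu_i$ equals 1, condition (1) says that $a_i/x_i=\kappa$ throughout $B$. Therefore
$$|B|-k=x(B)=a(B)/\kappa,\qquad\kappa\ge a_1>1/2.$$
The positive integer $|B|-k$ must be 1. Then $a(B)=\kappa>1/2$, which forces $1\in B$.

Conversely, each $B$ of size $k+1$ containing 1 gives a balancing point, with $x_i=a_i/a(B)$ on $B$ and $x_i=1$ elsewhere.

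## Appendix B. Boosting Loss and Log Loss

Boundedness cannot simply be omitted from Corollary 7. The boosting loss has Bayes risk $\sqrt{p_1p_2}$ and is fair and strictly proper. Weighting multiplies its Bayes risk by a constant, so the maximum never moves.

Log loss is also unbounded, but it reaches every prior. Put $h(t):=-t\log t$. By Proposition 2 it suffices to find $p\in\Delta^\circ$ with $h(p_i)$ proportional to $a_i$.

Relabel so that $a_1$ is largest, and set $p_1=t\in(0,1)$. Solve $h(p_i)=(a_i/a_1)h(t)$, taking $p_2\ge1/e$ and $p_i\le1/e$ for $i>2$. These solutions are continuous in $t$. As $t\to1$, their sum tends to 2. As $t\to0$, we have $1-p_2\sim(a_2/a_1)h(t)$, while every other $p_i$ is at most $t=o(h(t))$, so the sum is eventually below 1. Hence the sum equals 1 for some $t$.

## Appendix C. Proofs

**Proof (Lemma 4)** For large $R$, the vector field $\nabla\Phi/\|\nabla\Phi\|^2$ is bounded and locally Lipschitz on $\{|\Phi|\ge R\}$. Its flow gives the product structures. In particular, the inclusions between the sets $A_R:=\{\Phi\le-R\}$ are homotopy equivalences for large $R$.

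Identify $V$ with $H:=\{u:\langle a,u\rangle=0\}$. For $t>0$, the set $U_t:=\{u\in H:m_Z(u)<-t\}$ is the union of the open convex sets
$$U_{t,J}:=\{u\in H:u_i<-t\text{ for all }i\notin J\},\qquad J\in Z.$$
We have $U_{t,J}\cap U_{t,J'}=U_{t,J\cap J'}$, and $U_{t,J}$ is empty exactly when $J$ is. This cover has the same nerve as the cover of $Z$ by its closed simplices, so $U_t\simeq Z$.

For $t'>t$, the inclusion $U_{t'}\subset U_t$ is homotopic through dilations to the homeomorphism $u\mapsto(t/t')u$. It is therefore a homotopy equivalence.

Choose $b$ with $|\Phi-m_Z|<b$ on $H$. Then
$$A_{R+2b}\subset U_{R+b}\subset A_R\subset U_{R-b}.$$
For large $R$, both composites of two consecutive inclusions are homotopy equivalences. The middle inclusion thus has a left and a right homotopy inverse, and $A_R\simeq Z$. For the superlevel sets, apply this to $-\Phi(-u)$, which has type $Z^*$. ■

**Proof (Proposition 5)** Let
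$$F(u):=\log\underline L_S(e^u)=\min_{x\in C}\log\langle e^u,x\rangle.$$
Each function under the minimum has gradient in $\Delta$ and Hessian at most the identity. So $F$ is 1-Lipschitz and $F-\|\cdot\|^2/2$ is concave. By Danskin's theorem its superdifferential, as a semiconcave function, is
$$\partial F(u)=\{e^u\odot x/\underline L_S(e^u):x\in\ell_S(e^u)\}\subset\Delta.\tag{4}$$
By Proposition 2, $a\in\partial F(u)$ if and only if the weighting $e^u/a$ reaches $a$.

We claim that $F-m_Z$ is bounded. For each $J\in Z$ choose a point of $C$ vanishing on $J$. The first expression in (2) then bounds $F-m_Z$ above. By compactness, there is $\delta>0$ such that $\max_{i\in I}x_i\ge\delta$ for all $I\notin Z$ and $x\in C$. The second expression then gives $F\ge m_Z+\log\delta$.

Following Lasry and Lions (1986), put
$$F^\sharp(y):=\max_u\{F(u)-\|u-y\|^2\}.$$
Then $0\le F^\sharp-F\le1/4$ and $F^\sharp(y+t\mathbf 1)=F^\sharp(y)+t$. The function $\|\cdot\|^2-F$ is strongly convex, so its conjugate has a Lipschitz gradient, and hence so does $F^\sharp$. The unique maximiser $u$ is characterised by $2(u-y)\in\partial F(u)$, and $\nabla F^\sharp(y)=2(u-y)$. Therefore $\nabla F^\sharp$ takes values in the sets (4), and
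$$\nabla F^\sharp(y)=a\iff a\in\partial F(y+a/2).$$
This proves part 2.

Suppose $\nabla F^\sharp(y^k)=a^k\to a$. Modulo $\mathbf 1$ we have $y^k=\log a^k-\log x^k-a^k/2$ for large $k$, where $x^k$ is a balancing point for $a^k$. By Lemma 3, $(y^k)$ is bounded in $V$. So $\|\nabla\Phi_a\|$ is bounded away from zero outside a compact set, which proves part 1.

Finally, if $x\in\ell_S(e^u)$ has $x_i=0$, then $x$ is also a minimiser for $e_i$. Strict properness excludes this, so the sets (4) then lie in $\Delta^\circ$. ■

**Proof (Proposition 8)** Write $\Sigma(w):=\operatorname{diag}(w)-ww^\top$. For smooth $G$, differentiating twice shows that $x\mapsto\exp G(\log x)$ is concave on the open orthant if and only if
$$\nabla^2G\preceq\Sigma(\nabla G)\tag{5}$$
everywhere. In particular, $G_0$ satisfies (5).

*The gauge.* Let $K\subset V$ be compact, contain the critical points of $\Psi$, and be such that $\Psi=\Phi_0$ outside $K$. Choose $R$ with $|\Psi|<R$ on $K$.

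For $\varepsilon\in(0,1)$, choose a smooth $s\colon\mathbb R\to\mathbb R$ with $|s'|\le1$. We require it to equal $\log(\varepsilon/(1-\varepsilon))$ on $[-R,R]$, and $|t|$ plus a constant for large $|t|$. Define $\rho$ by $\rho(0)=0$ and $\rho'=1/(1+e^{-s})$. Then
$$0<\rho'<1,\qquad\rho''\le\rho'(1-\rho'),\qquad\rho(t)=\varepsilon t\text{ on }[-R,R].$$
Also $\rho(t)-t$ is bounded, because $1-\rho'$ is integrable. Put
$$G(v):=\langle a,v\rangle+\rho(\Psi(v)),\qquad\gamma(x):=\exp G(\log x).$$
The function $\gamma$ is 1-homogeneous. Since $G-G_0=\rho(\Psi)-\Phi_0$ is bounded, $\gamma_0/b\le\gamma\le b\gamma_0$ for some $b\ge1$.

*Concavity.* On $K$, inequality (5) reads $\varepsilon\nabla^2\Psi\preceq\Sigma(a+\varepsilon\nabla\Psi)$. Both sides annihilate $\mathbf 1$, and $\Sigma(a)$ is positive definite on $V$. So (5) holds on $K$ for small $\varepsilon$, which we now fix.

Outside $K$, write $\theta:=\rho'(\Phi_0)$ and $w:=\nabla G_0$. Then $\nabla G=(1-\theta)a+\theta w$, and
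$$\begin{aligned}\nabla^2G&=\theta\nabla^2G_0+\rho''(\Phi_0)(w-a)(w-a)^\top,\\\Sigma(\nabla G)&=\theta\Sigma(w)+\theta(1-\theta)(w-a)(w-a)^\top+(1-\theta)\Sigma(a).\end{aligned}$$
Comparing term by term gives (5). Hence $\gamma$ is concave.

*Truncation.* For $M>2^nb$, put
$$C:=\operatorname{cl}\{x>0:\gamma(x)\ge1\}\cap[0,M]^n,\qquad S:=C+\mathbb R^n_+.$$
For $I\notin Z$ we have $x(I)\ge\gamma_0(x)$, so $x(I)\ge1/b$ throughout $C$. Hence $Z(S)\subset Z$.

For $J\in Z$, consider the vector equal to $0$ on $J$ and $2^nb$ elsewhere. Every $I\notin Z$ meets the complement of $J$, so every positive vector above this one has $\gamma_0\ge b$. The vector therefore lies in $C$, and $Z(S)=Z$.

The set $\{x:\gamma(x)=1,\ \log x\in K\}$ is compact. Take $M$ larger than all coordinates of its points, and larger than $2^nb/\min_ia_i$.

*Balancing points.* A balancing point $x=e^v$ lies in $C$ and minimises $\langle a/x,\cdot\rangle$ there. Slater's condition holds because $\gamma(M\mathbf 1)>1$. So
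$$a/x=\lambda\nabla\gamma(x)-\nu,$$
where $\lambda\ge0$, and $\nu\ge0$ is supported on $B:=\{i:x_i=M\}$. Since $a/x>0$, we have $\lambda>0$ and hence $\gamma(x)=1$. Multiplying by $x$ gives $a=\lambda\nabla G(v)-\nu\odot x$. Summing the coordinates shows that $\lambda\ge1$. Therefore
$$\partial_iG(v)\le a_i\qquad(i\notin B).$$

Suppose $B\ne\emptyset$. Then $v\notin K$. For $i\in B$, inequality (3) gives $w_i\le2^nb/M<a_i$, so
$$\partial_iG(v)=(1-\theta)a_i+\theta w_i<a_i\qquad(i\in B).$$
This is impossible, because $\nabla G$ and $a$ both sum to 1. Hence $B=\emptyset$ and $\nabla G(v)=a$, which means $\nabla\Psi(v)=0$.

Conversely, each critical point of $\Psi$ has a unique representative $v$ with $\gamma(e^v)=1$. The point $x=e^v$ lies in $C$ and satisfies $\nabla\gamma(x)=a/x$. Concavity and homogeneity give $\langle a/x,y\rangle\ge\gamma(y)$ for all $y>0$, and (1) follows. ■

**Proof (Proposition 9)** Choose $\eta>0$ and a closed ball $K$, centred at the origin, outside whose interior $\|\nabla\Phi_0\|\ge\eta$. Take $R>\max_K|\Phi_0|$ large enough for Lemma 4, and put
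$$W:=\Phi_0^{-1}[-R,R],\qquad M_\pm:=\Phi_0^{-1}(\pm R).$$
By that lemma, $M_-\simeq Z^*$, $M_+\simeq Z$ and $W\simeq V$. All three are contractible, and $\dim W=n-1\ge6$.

The field $\xi:=\nabla\Phi_0/\|\nabla\Phi_0\|^2$ has norm at most $1/\eta$ outside $K$. Consider a point of $W$ at distance more than $2R/\eta$ from $K$. Its trajectory crosses $W$ from $M_-$ to $M_+$, avoids $K$, and has length at most $2R/\eta$.

The critical values of the proper function $\|v\|^2$ on $M_-$ form a definable set. This set has measure zero by Sard's theorem, so it is finite by o-minimality. Hence for large $r$ the set $N:=M_-\cap\{\|v\|\le r\}$ is a compact manifold with boundary, and
$$E:=M_-\cap\{\|v\|\ge r\}\cong\partial N\times[r,\infty).$$

For large $r$, the flow of $\xi$ embeds $E\times[-R,R]$ as a closed subset of $W$ with bounded complement. The closure $W_0$ of that complement is a compact cobordism from $N$ to $N':=W_0\cap M_+$. The flow gives a product structure near its side.

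Retracting $E$ onto $\partial N$ shows that $W_0$, $N$ and $N'$ are deformation retracts of $W$, $M_-$ and $M_+$. They are therefore contractible, and the relative h-cobordism theorem applies. It yields a diffeomorphism $M_-\times[-R,R]\to W$ that agrees with the flow outside a compact set. Let $\Psi$ be the second coordinate of its inverse. Then $\Psi$ has no critical points, and it equals $\Phi_0$ on $\partial W$ and outside a compact set.

It remains to make $\Psi$ equal $\Phi_0$ *near* $\partial W$. Put $t:=R-|\Phi_0|$. By compactness there are $t_0\in(0,R)$, $\alpha\in(0,1]$ and $A>0$ such that $\xi\Psi\ge\alpha$ and $|\Psi-\Phi_0|\le At$ wherever $t\le t_0$.

Choose a smooth $\chi\colon[0,\infty)\to[0,1]$ that vanishes near 0, equals 1 for $t\ge t_0$, and satisfies $|t\chi'(t)|\le\alpha/(2A)$. This is possible because $\int_0^{t_0}dt/t$ diverges. The function
$$\Phi_0+\chi(t)(\Psi-\Phi_0)$$
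has derivative at least $\alpha/2$ along $\xi$ where $t\le t_0$, and equals $\Psi$ elsewhere in $W$. Extending it by $\Phi_0$ outside $W$ gives the required function. ■
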